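# Breakdown Properties of Minimum Hellinger Distance Posteriors under Hierarchical Dirichlet Process Mixture Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Hooker obtain a robust posterior for a parameter by applying the minimum Hellinger distance functional to a nonparametric posterior over densities. We ask how many outliers this method withstands in a given sample. For the hierarchical Dirichlet process mixture prior of their demonstration, the number that causes total breakdown does not grow with the sample size. It is exactly $1+\lceil(\tau+d)/(\nu-d+1)\rceil$, where $d$ is the dimension and $\tau,\nu$ are constants of the prior, and it is typically two. We then allow an arbitrary hyperprior on the precision multiplier of the base measure, and show that the asymptotic breakdown point is positive if and only if its tail at zero is no heavier than log-normal. Finally, on the line, a bounded number of outliers breaks the method for every base measure whose location and scale have the usual invariant prior.

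## 1 Introduction

This paper determines when a minimum Hellinger distance posterior built on a Dirichlet process mixture can be destroyed by a few outliers. The answer is governed by the hyperprior on the base measure.

Minimum Hellinger distance estimators fit a parametric family $\{f_\theta\}$ to a density estimate. Beran [2] showed that they can be both efficient and robust, and their high breakdown points are studied in [16, 17]. Wu and Hooker [19] draw the density $g$ from a nonparametric posterior and report the induced law of the best-fitting parameter $T(g)$. They call this method BMH. Their robustness theorem concerns random histograms and lets the sample size diverge before the outliers do. Their demonstration also uses a Dirichlet process mixture of normals, with hyperpriors of the kind introduced by Escobar and West [5].

Finite-sample breakdown [4] and Bayesian outlier rejection [13] concern the other limit, in which the sample is fixed and the outliers move. One would expect a Dirichlet process mixture to do well there, since it can give each outlier its own component. For maximum likelihood, Hennig [6] showed that mixtures with a fixed number of components break down easily, and that estimating this number helps for exactly that reason.

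Breakdown points have also been obtained for disparity posteriors based on kernel estimates [7] and for posteriors based on M-estimation losses [12]. Another combination of Hellinger distance with Bayesian nonparametrics is studied in [18]. We know of no earlier result on how learning the base measure affects breakdown.

We show that the expectation above is false. One remote outlier can make the learned base measure diffuse. Each component then becomes expensive, and all the remaining observations are forced into a single normal component. A second, less remote outlier moves that component at will. The preference of a fixed diffuse prior for few components is a known form of the Lindley–Bartlett paradox [9]; see [14] and its discussion. Here the outliers themselves trigger it, under a proper prior.

Section 2 describes the prior and defines breakdown. Section 3 finds the exact number of outliers needed under the prior of [19]. Section 4 characterizes the hyperpriors that give a positive breakdown point. Section 5 shows that the usual equivariant construction fails whatever the base measure. Sections 6 and 7 contain an example and a discussion.

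## 2 Minimum Hellinger Distance Posteriors

Let $\Theta$ be the set of $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite, and let $f_\theta$ be the normal density. Write $\rho(f,g)=\int\sqrt{fg}$, so that the squared Hellinger distance is $2-2\rho$. Let $T(g)$ be any measurable choice of maximizer of $\rho(f_\theta,g)$.

We say that $\theta$ *escapes* if it leaves every compact subset of $\Theta$. Then $\sqrt{f_\theta}\to0$ weakly in $L_2$. Hence $T(g)$ exists, and for compact $K$,
$$\sup_{\theta\in K}\rho(f_\theta,f_{\theta'})\to0\quad\text{as }\theta'\text{ escapes}.\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line, and $e_1$ is the first coordinate vector.

### 2.1 Prior on Density Functions

Let $g=\int f_\theta\,G(d\theta)$ with $G\sim DP(\alpha G_0)$. Except in Section 5, the base measure $G_0$ is given by
$$\Sigma\sim IW(\nu,S),\qquad \mu\mid\Sigma\sim N(\eta,\Sigma/\kappa).$$
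As usual, $IW(\nu,S)$ means that $\Sigma^{-1}$ is Wishart with $\nu>d-1$ degrees of freedom and scale $S^{-1}$. In [19], $(\eta,\kappa,\nu,S)$ is written $(m_1,k_0,\nu_1,\psi_1)$. We put $k=\kappa/(1+\kappa)$.

We use the standard description of the posterior $\Pi(\cdot\mid z)$ given data $z_1,\dots,z_N$ [11, 5]. Let $P$ be the partition of the observations into blocks sharing a component. A block $B$ has size $n_B$, mean $\bar z_B$ and centred sum of squares matrix $W_B$. The joint posterior of $P$ and the hyperparameters is proportional to the hyperprior times $p_\alpha(P)\prod_{B\in P}\ell_B$, where
$$p_\alpha(P)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+N)}\prod_{B\in P}\alpha\,(n_B-1)!,\qquad
\ell_B=\Lambda_{n_B}\Big(\frac{\kappa}{\kappa+n_B}\Big)^{d/2}\frac{(\det S)^{\nu/2}}{(\det Q_B)^{(\nu+n_B)/2}},\tag{2}$$
$$Q_B=S+W_B+\frac{\kappa n_B}{\kappa+n_B}(\bar z_B-\eta)(\bar z_B-\eta)^T,\qquad
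\Lambda_j=\pi^{-jd/2}\frac{\Gamma_d((\nu+j)/2)}{\Gamma_d(\nu/2)}.$$
Given $P$ and the hyperparameters,
$$g=\sum_{B\in P}w_Bf_{\theta_B}+w_*g_*.\tag{3}$$
The weights are Dirichlet with parameters $((n_B),\alpha)$, and $g_*$ is a draw from the prior. The *atom* $\theta_B$ has
$$\Sigma_B\sim IW(\nu+n_B,Q_B),\qquad \mu_B\mid\Sigma_B\sim N\Big(\frac{\kappa\eta+n_B\bar z_B}{\kappa+n_B},\frac{\Sigma_B}{\kappa+n_B}\Big).$$
The weight vector, the atoms and $g_*$ are independent. Apart from the formulas for $\ell_B$ and the law of $\theta_B$, this description holds for any base measure.

### 2.2 Breakdown of BMH

Let $x=(x_1,\dots,x_n)$ be a clean sample, to which we add $y=(y_1,\dots,y_m)$, and put $N=n+m$. The posterior mass that $m$ outliers can drive away is
$$\operatorname{esc}_m(x)=\inf_{K\text{ compact}}\ \sup_y\ \Pi(T(g)\notin K\mid x,y).$$
Total breakdown means $\operatorname{esc}_m(x)=1$.

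A little mass can escape merely because the weights in (3) are random. To measure it, let $\zeta_n(a)$ be the probability that a Gamma$(a,1)$ variable exceeds the maximum of $n$ independent standard exponential variables. Then $\zeta_n(a)<1$, and $\zeta_n(a)\to0$ as $n\to\infty$. Call a block *clean* if it contains some $x_i$.

**Lemma 1.** *Fix $x$ and $m$, and let $y^j$ be a sequence along which the posterior of $\alpha$ is tight. Put $\bar\zeta_j=\mathbb E[\zeta_n(m+\alpha)\mid x,y^j]$.*

1. *If the atoms of the clean blocks are tight and the compact sets $K_j$ exhaust $\Theta$, then $\Pi(T(g)\notin K_j\mid x,y^j)\le\bar\zeta_j+o(1)$.*
2. *If these atoms all escape in probability, then $\Pi(T(g)\in K\mid x,y^j)\le\bar\zeta_j+o(1)$ for every compact $K$.*

*Proof.* Let $w'=1-\sum_{B\text{ clean}}w_B$. By (3) and subadditivity of the square root,
$$\max_{B\text{ clean}}\sqrt{w_B}\le\rho(f_{T(g)},g)\le\sum_{B\text{ clean}}\rho(f_{T(g)},f_{\theta_B})+\sqrt{w'}.\tag{4}$$
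On either event in the statement the sum is $o_p(1)$, by (1). There are finitely many partitions, $\alpha$ is tight, and ties between weights have probability zero. So the event has probability at most $\Pi(w'\ge\max_{B\text{ clean}}w_B\mid x,y^j)+o(1)$.

Represent the weights by normalized gamma variables. The variable for $w'$ has shape at most $m+\alpha$. The variable for a clean block is a sum of exponentials, one for each member, so the largest of these dominates a maximum of $n$ exponentials. ∎

## 3 Exact Breakdown under a Gamma Hyperprior

We assume the following conditions.

**A1** The hyperparameters $\alpha,\eta,S,\kappa$ are independent, $\kappa$ has a gamma law with shape $\tau/2$, and $\nu\ge d$.

**A2** $\|\eta\|$ and $\|S^{-1}\|$ have finite moments of all orders.

These allow the hyperpriors of [19], where $\alpha$ is gamma, $\eta$ is normal and $S$ is inverse Wishart. They also allow any of these three to be fixed. Put
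$$\lambda=\nu-d+1\ge1,\qquad r=\Big\lceil\frac{\tau+d}{\lambda}\Big\rceil.$$
The gamma law enters only through
$$\mathbb E\,k^{(d-(r-1)\lambda)/2}<\infty,\qquad \mathbb E\,k^{(d-r\lambda)/2}=\infty.\tag{5}$$

Consider a sequence of data sets of fixed size, in which the points indexed by $\mathcal I$ stay bounded and the remaining points, indexed by $\mathcal O$, diverge. A block is *mixed* if it meets both sets, and a partition is mixed if it has a mixed block. Put
$$R_B(k)=I+W_B+k\bar z_B\bar z_B^T,\qquad J_B=I+\sum_{i\in B\cap\mathcal O}z_iz_i^T,$$
$$u_B(k)=k^{d/2}\times\begin{cases}1,&B\subset\mathcal I,\\ (\det R_B(k))^{-(\nu+n_B)/2},&B\subset\mathcal O,\\ (\det J_B)^{-(\nu+n_{B\cap\mathcal O}+1)/2},&B\text{ mixed}.\end{cases}$$
Let $u_P=\prod_{B\in P}u_B$ and $U_P=\mathbb E\,u_P(k)$. Let $U^*$ be the largest $U_P$ over unmixed partitions.

**Lemma 2.** *Suppose that A1 and A2 hold, that $\mathcal O$ has at most $r$ elements, and that $\mathcal I$ has at least $r(\nu+1)$. Then the posterior density of $(P,\alpha,\eta,S,\kappa)$, relative to counting measure times the hyperprior, is at most*
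$$F(\eta,S)\,u_P(k)/U^*\tag{6}$$
*for a fixed integrable function $F$. Mixed partitions have posterior probability tending to zero. The variables $\alpha,\eta,S$ and the atoms of blocks meeting $\mathcal I$ are tight.*

*Proof.* Let $D=(1+\|\eta\|^2)(1+\|S^{-1}\|)$. In the positive semidefinite order, $S\preceq Q_B$ and $R_B\preceq CDQ_B$. If $B$ is mixed and $j\in B\cap\mathcal I$, then for every $i\in B$,
$$z_iz_i^T\preceq2(z_i-z_j)(z_i-z_j)^T+2z_jz_j^T\preceq4W_B+CI.$$
Hence $J_B\preceq CDQ_B$.

These inequalities give $\ell_B\le CD^C(\det S)^{a_B/2}u_B(k)$, where $a_B$ equals $-n_B$, $\nu$ and $\nu+1-n_{B\cap\mathcal I}$ in the three cases. At most $r$ blocks meet $\mathcal O$, so $\sum_Ba_B\le0$. Therefore $\prod_B\ell_B\le CD^Cu_P(k)$.

Conversely, if $P$ is unmixed and $(\alpha,\eta,S)$ lies in a fixed compact set, then $p_\alpha(P)\prod_B\ell_B\ge cu_P(k)$. The normalizing constant is thus at least $cU^*$, which proves (6).

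Since $\det R_B(k)$ is affine in $k$ with nonnegative coefficients, and $\nu+n_B-d\le\lambda n_B$, we have
$$k^{d/2}u_B(1)\le u_B(k)\le k^{-\lambda n_B/2}u_B(1),\qquad B\subset\mathcal O.\tag{7}$$
Let $P$ be mixed, and put
$$v=\prod_{B\subset\mathcal O}u_B(1)\prod_{B\text{ mixed}}(\det J_B)^{-(\nu+n_{B\cap\mathcal O})/2}.$$
The blocks contained in $\mathcal O$ hold at most $r-1$ points, and $\det J_B\to\infty$ for a mixed block. By (7) and (5),
$$U_P\le o(v)\,\mathbb E\,k^{(d-(r-1)\lambda)/2}=o(v).$$
Now move all of $\mathcal I$ into a block of its own, obtaining an unmixed partition $P'$. Since $R_{B\cap\mathcal O}\preceq J_B$, (7) gives $u_{P'}\ge k^{Nd/2}v$. Thus $U_P=o(U^*)$, and $P$ is negligible by (6).

It also follows that the posterior density of $(\alpha,\eta,S)$ is at most $CF$, which gives their tightness. For $B\subset\mathcal I$ we have $S\preceq Q_B\preceq S+C(1+\|\eta\|^2)I$, so $\theta_B$ is tight whatever the value of $\kappa$. ∎

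The next theorem shows that $r$ outliers can make the posterior parametric, and that exactly $r+1$ are needed to break it.

**Theorem 1.** *Suppose that A1 and A2 hold, and let $x$ be any sample of size $n\ge r(\nu+1)$.*

1. *If $m\le r$, then $\operatorname{esc}_m(x)<1$. If also $\alpha\le a$ almost surely, then $\operatorname{esc}_m(x)\le\zeta_n(m+a)$.*
2. *Add the points $y_j=L^{b^j}e_1$, $j=1,\dots,r$, where $b=r(\nu+1)$. As $L\to\infty$, $\kappa\to0$ in posterior probability. The partition consisting of the single block $x$ and $r$ singletons has posterior probability tending to one.*
3. *If $m\ge r+1$, then $\operatorname{esc}_m(x)=1$. Moreover, $\inf_y\mathbb E[\int_Vg\mid x,y]=0$ for every bounded set $V$.*

*Proof.* Part 1: Choose $y^j$ and exhausting sets $K_j$ with $\Pi(T(g)\notin K_j\mid x,y^j)\to\operatorname{esc}_m(x)$. Along a subsequence, each added point is bounded or diverges. Lemmas 2 and 1 give the claims, since tightness of $\alpha$ keeps $\bar\zeta_j$ away from one.

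Part 2: By Lemma 2 we may ignore mixed partitions. Put $\Delta=\prod_i\|y_i\|^{-(\nu+1)}$. If every $y_i$ is a singleton and $x$ is split into $q$ blocks, then $u_P=\Delta\,k^{(q-1)d/2}\varphi_L(k)$, where
$$\varphi_L(k)=k^{(r+1)d/2}\prod_{i=1}^r(k+\|y_i\|^{-2})^{-(\nu+1)/2}\ \uparrow\ k^{(d-r\lambda)/2}.$$
By (5), $U^*/\Delta\ge\mathbb E\varphi_L\to\infty$, whereas $\varphi_L$ stays bounded on $\{k\ge\delta\}$ for any $\delta>0$. By (6), these partitions contribute $o(1)$ to the posterior probability of $\{k\ge\delta\}$. Those with $q\ge2$ have probability at most $C\delta^{d/2}+o(1)$, and hence $o(1)$.

For any other unmixed partition, let $j$ be the largest index for which $y_j$ is not a singleton. Its block has $u_B\le Ck^{d/2}\|y_j\|^{-(\nu+2)}$. Each singleton $y_i$ with $i>j$ has $u_B\le k^{-\lambda/2}\|y_i\|^{-(\nu+1)}$, and all remaining factors are at most one. By (5) and the choice of $b$,
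$$U_P\le C\Delta\,\|y_j\|^{-1}\prod_{i<j}\|y_i\|^{\nu+1}=o(\Delta).$$
These partitions are therefore negligible as well.

Part 3: Surplus points can be held fixed and counted as part of $x$, so let $m=r+1$. Apply Part 2 to the sample $(x,Re_1)$, with $R$ large and fixed.

Averaged over $\theta_B$, the first marginal of $f_{\theta_B}$ is a Student law with $\lambda+n_B$ degrees of freedom. Its centre and squared scale are
$$\frac{\kappa\eta_1+n_B\bar z_{B,1}}{\kappa+n_B},\qquad\frac{(\kappa+n_B+1)(Q_B)_{11}}{(\kappa+n_B)(\lambda+n_B)}.$$
The case $n_B=0$, $Q_B=S$ describes $g_*$.

As $L\to\infty$, $(\eta,S)$ is tight and $\kappa\to0$. So the scale for $g_*$ and the centres for the singletons diverge, and these terms give vanishing mass to $V$. The large block has $(Q_B)_{11}\ge cR^2$. Hence
$$\limsup_{L\to\infty}\mathbb E\Big[\int_Vg\Bigm| x,y\Big]\le C/R,$$
with $C$ independent of $R$. This proves the second claim.

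Given a compact $K$ and $\delta>0$, choose $V$ with $\int_{V^c}f_\theta\le\delta$ on $K$. Then choose $R$ and $L$ so that, with posterior probability at least $1-\delta$, the partition is that of Part 2 and $\int_Vg\le\delta$. On this event $\sup_{\theta\in K}\rho(f_\theta,g)\le2\sqrt\delta$.

On the other hand, $\rho(f_{T(g)},g)^2$ is at least the weight of the large block. By A1, the law of this positive weight given the partition does not depend on the data. Letting $\delta\to0$ proves the first claim. ∎

In particular, two outliers suffice whenever $\nu\ge\tau+2d-1$. No ties or degenerating components are involved.

## 4 General Hyperpriors

We now fix $\alpha,\eta,S$ and $\nu>d-1$, and give $\kappa$ an arbitrary law $H$ on $(0,\infty)$. Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from $f_0=f_{\theta_0}$.

We say that BMH *resists* a fraction $\varepsilon\in(0,1)$ if, for some compact $K$,
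$$\sup_{m\le\varepsilon N}\ \sup_y\ \Pi(T(g)\notin K\mid X,y)\to0$$
in outer probability as $n\to\infty$. The asymptotic breakdown point $\varepsilon^*$ is the supremum of the resisted fractions, or zero if there are none. Put
$$\beta=\liminf_{u\to\infty}\frac{-\log H(\kappa\le e^{-u})}{u^2}\in[0,\infty].$$

**Theorem 2.** *We have $\varepsilon^*>0$ if and only if $\beta>0$. If $\beta=\infty$, then $\varepsilon^*=1/2$.*

Gamma laws have $\beta=0$, and so do some laws with all negative moments finite. Log-normal laws have $0<\beta<\infty$, and inverse gamma laws have $\beta=\infty$.

In the proof, $M_\kappa(z)=\sum_Pp_\alpha(P)\prod_B\ell_B$ denotes the marginal density at a fixed $\kappa$.

### 4.1 Proof of Necessity

Let $\beta=0$. There are sequences $u\to\infty$ and $\delta\to0$, with $\delta\ge1/\log u$, such that
$$H(e^{-u-1}<\kappa\le e^{-u})\ge e^{-\delta^3u^2}.\tag{8}$$
Otherwise the left side would be at most $e^{-cu^2}$ for all large $u$, and summing would give $\beta>0$.

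Take $n=\lceil\delta u\rceil$, $s=\lceil\delta^2u\rceil$ and $R=1/\delta$. We add $s+1=o(n)$ points. One is a point $Y$ drawn uniformly from the unit cube centred at $R\sqrt n\,e_1$. The others form a group $O$ of $s$ copies of $Le_1$. Put $A=(X,Y)$. With probability tending to one, all points of $A$ have norm at most $n$.

*Step 1: $A$ and $O$ separate.* Let $L\to\infty$ with everything else fixed, and put $a=1+kL^2$. Up to factors independent of $L$ and $\kappa$, $\ell_B$ equals $k^{d/2}$ for $B\subset A$, equals $k^{d/2}a^{-(\nu+n_B)/2}$ for $B\subset O$, and equals $k^{d/2}L^{-(\nu+n_B)}$ for a mixed block.

A mixed partition with at least two blocks therefore has weight $O(1/L)$ times that of $\{A,O\}$, uniformly in $\kappa$. After integration over $\kappa$, the one-block partition has weight $O(L^{-(\nu+N)})$, while $\{A,O\}$ has weight at least $cL^{-(\nu+s)}$. So we may choose $L\ge e^{u/2}$ large enough that mixed partitions have probability at most $1/n$.

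*Step 2: $\kappa$ is small.* Given that the partition is unmixed, $\kappa$ has law proportional to $M_\kappa(A)M_\kappa(O)H(d\kappa)$. Given also $\kappa$, the partition of $A$ is distributed as if $O$ were absent. By (2),
$$e^{-Cn\log n}k^da^{-(\nu+s)/2}\le M_\kappa(A)M_\kappa(O)\le e^{Cn\log n}a^{-(\nu+s)/2}.$$
Comparing with the interval in (8), the conditional probability of $\kappa>e^{-u/2}$ is at most
$$\exp(Cn\log n+du+\delta^3u^2-su/4).$$
This tends to zero because $su\ge\delta^2u^2\ge u^2/\log^2u$.

*Step 3: $A$ forms one block.* Let $\kappa\le e^{-u/2}$ and $\kappa'=n^{-4}$. For $B\subset A$, replacing $\kappa$ by $\kappa'$ multiplies $\det Q_B$ by at most $1+Cn^{-2}$. The partitions of $A$ with at least two blocks thus contribute at most $C(\kappa/\kappa')^dM_{\kappa'}(A)$ to $M_\kappa(A)$.

Since $M_{\kappa'}$ is a probability density, Markov's inequality gives $M_{\kappa'}(A)\le n\prod_if_0(X_i)\le e^{Cn}$ with probability tending to one. Likewise $\det Q_A\le(CR^2n)^d$ with probability tending to one. By Stirling's formula, the one-block partition then contributes at least $\kappa^{d/2}e^{-Cn\log R}$. The odds against a single block are at most $\exp(Cn\log R-du/4)\to0$.

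Finally, the weight of the block $A$ is Beta$(n+1,s+\alpha)$ and tends to one. Also $(Q_A)_{11}\ge cR^2n$, so $(\Sigma_A)_{11}\to\infty$. By (4) and (1), $T(g)$ escapes in probability. Thus no positive fraction is resisted. ∎

### 4.2 Proof of Sufficiency

Fix $0<\beta'<\beta$ and $0<\varepsilon<1$. Let $z=(X,y)$ with $m\le\varepsilon N$. We work on the event $\max_i\|X_i\|\le n$, and all bounds are uniform in $m$ and $y$. Put
$$p=(\nu+1)\varepsilon N/2,\qquad u=2p/\beta',\qquad t^2=\frac{du}{2N}=\frac{d(\nu+1)\varepsilon}{2\beta'}.$$
Choose an interval $[\kappa_1,\kappa_2]\subset(0,\infty)$ of positive $H$-mass such that either $H(\kappa>\kappa_2)=0$ or $\kappa_1\ge d/(2t^2)$.

*Step 1: the outliers cannot push $\kappa$ below $e^{-u}$.* Let $\kappa\le\min(1,\kappa_1)$ and $\kappa'\in[\kappa_1,\kappa_2]$. Replacing $\kappa$ by $\kappa'$ multiplies $\det Q_B$ by at most $\kappa'/\kappa$. For a block containing some $X_i$ the factor is at most $Cn^2$, because
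$$(\bar z_B-\eta)(\bar z_B-\eta)^T\preceq2W_B+2\|X_i-\eta\|^2I.$$
The other blocks have $\sum(\nu+n_B)/2\le p$. Hence $M_\kappa(z)\le e^{Cn\log n}\kappa^{-p}M_{\kappa'}(z)$, and
$$\Pi(\kappa\le e^{-u}\mid z)\le e^{Cn\log n}\sum_{j\ge0}e^{p(u+j+1)-\beta'(u+j)^2}\le e^{Cn\log n-pu}\to0.$$

*Step 2: adding $f_0$ cannot improve the fit much.* This step is a posterior analogue of the gradient condition for mixture likelihoods [10]. Let $\pi_\kappa$ be the prior of $g$ given $\kappa$. By Sethuraman's identity [15], $(1-V)g+Vf_\theta$ has law $\pi_\kappa$ when $g\sim\pi_\kappa$, $V\sim\text{Beta}(1,\alpha)$ and $\theta\sim G_0$ are independent.

We have $1-e^{-t}>te^{-t}$. Also, $\inf f_\theta/f_0$ is arbitrarily close to one on suitable open sets of $\theta$ with slightly inflated covariance. So for $\kappa\le\kappa_2$, with probability at least $c\kappa^{d/2}$, both $1-V\ge e^{-t}$ and $Vf_\theta\ge te^{-t}f_0$. It follows that
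$$\tilde M_\kappa(z):=\int\prod_{i=1}^N(g+tf_0)(z_i)\,\pi_\kappa(dg)\le C\kappa^{-d/2}e^{tN}M_\kappa(z),\qquad\kappa\le\kappa_2.\tag{9}$$

For $\kappa>\kappa_2$ and $\kappa'\in[\kappa_1,\kappa_2]$, we obtain $\pi_{\kappa'}$ from $\pi_\kappa$ by adding an independent $N(0,(1/\kappa'-1/\kappa)\Sigma)$ vector to the mean of each atom. This lowers each $\log f_\theta(z_i)$ by at most $d/(2\kappa_1)$ in expectation. Expanding the product and applying Jensen's inequality to each term gives $\tilde M_\kappa\le e^{dN/(2\kappa_1)}\tilde M_{\kappa'}$.

Average this over $\kappa'$ and use (9). We obtain
$$\mathbb E\Big[\prod_{i=1}^N\Big(1+\frac{tf_0}{g}\Big)(z_i)\,;\ \kappa>e^{-u}\Bigm|z\Big]\le Ce^{(t+t^2)N}.$$
Put $\phi_g=f_0/(g+tf_0)\le1/t$. Since $\log(1+tf_0/g)\ge t\phi_g\ge0$, Markov's inequality and Step 1 show that, with posterior probability tending to one,
$$\frac1n\sum_{i=1}^n\phi_g(X_i)\le\frac{1+2t}{1-\varepsilon}.\tag{10}$$

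*Step 3: passage from the sample to $f_0$.* Fix a cube $E$. We construct a nonrandom class of densities with posterior probability tending to one, whose sup-norm entropy on $E$ is $o(n)$ at every fixed radius.

Since $Q_B\succeq S$, Wishart moments give, conditionally on $P$ and $\kappa$,
$$\mathbb E\|f_{\theta_B}\|_{C^1}\le Cn_B^{(d+1)/2},\qquad\mathbb E\|g_*\|_{C^1}\le C,\qquad\sum_B\mathbb E\|\Sigma_B^{-1}\|\le Cn.$$
Let $a=1/(2d(d+1))$. With posterior probability tending to one, every block has $\|\Sigma_B^{-1}\|\le n^2$. Likewise, the part of (3) formed by $g_*$ and the blocks of size at most $n^a$ has $C^1$ norm at most $n^{1/(2d)}$. Such functions have entropy $O(\sqrt n)$ on $E$ [8].

There are at most $Cn^{1-a}$ other terms. Each has the form $w\exp(-\|Ax-b\|^2/2)$ with $w\le n^d$ and $\|A\|\le n$. It is at most $n^de^{-n^2}$ on $E$ unless $\|b\|\le Cn$. A grid of polynomial size in $(w,A,b)$ therefore approximates each term to within $1/n$. These terms contribute entropy $O(n^{1-a}\log n)$.

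The map $g\mapsto\phi_g$ is Lipschitz in the sup norm on $E$. By Hoeffding's inequality and a union bound, the sample averages of $\phi_g1_E$ approach their expectations uniformly over this class. Letting $E$ grow, (10) gives $\int\phi_gf_0\le(1+2t)/(1-\varepsilon)+o_p(1)$. By Jensen's inequality,
$$\rho(f_0,g)+\sqrt t\ \ge\int\phi_g^{-1/2}f_0\ \ge\sqrt{\frac{1-\varepsilon}{1+2t}}-o_p(1).$$

*Step 4: conclusion.* We have $\rho(f_{T(g)},g)\ge\rho(f_0,g)$. The triangle inequality for angles in $L_2$ then gives $\rho(f_{T(g)},f_0)\ge2\rho(f_0,g)^2-1$. Since $t\to0$ as $\varepsilon\to0$, this is bounded away from zero for small $\varepsilon$. By (1), such an $\varepsilon$ is resisted.

If $\beta=\infty$, then $t$ can be made arbitrarily small for every $\varepsilon$, and
$$\rho(f_{T(g)},f_0)\ge1-2\varepsilon-o_p(1).\tag{11}$$
So every $\varepsilon<1/2$ is resisted.

For $\varepsilon>1/2$, draw the outliers from $f_{\theta_1}$ with $m/N\to\varepsilon$, and apply (11) with the two samples exchanged. Then $\rho(f_{T(g)},f_{\theta_1})\ge2\varepsilon-1-o_p(1)$. By (1), this excludes any given compact set when $\theta_1$ is remote enough. Hence $\varepsilon^*=1/2$. ∎

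## 5 Equivariant Priors

A fixed base measure ties the analysis to the units of measurement; the effect of changing them is studied in [1]. The standard remedy is to give its location and scale an invariant prior. For parametric models with very heavy tails, this is compatible with outlier rejection [3]. We show that for Dirichlet process mixtures of normals, no choice of base measure makes it compatible with a positive breakdown point.

Let $d=1$ and fix $\alpha$. The notation introduced in Sections 3 and 4 is no longer in force. Identify $\theta=(\mu,\sigma)$ with the map $x\mapsto\mu+\sigma x$, so that $\Theta$ is a group.

Let $G_0$ be any probability measure on $\Theta$. Given $h\in\Theta$, the base measure is the law of $h\gamma$ with $\gamma\sim G_0$, and $h$ has the right-invariant prior $d\mu\,d\sigma/\sigma$. The posterior is then equivariant.

The marginal density $M(z)$ is positive. It is finite almost everywhere, because $(z_1,|z_2-z_1|)$ has the same right-invariant measure as its marginal law. The supremum in $\operatorname{esc}_m$ is taken over those $y$ for which $M(x,y)$ is finite.

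**Theorem 3.** *For every $G_0$ there is an integer $m$, depending only on $G_0$, such that for every $n\ge2$ and almost every $x\in\mathbb R^n$,*
$$\operatorname{esc}_m(x)\ge1-\zeta_n(m+\alpha).$$

For the proof, put
$$|\gamma|=\frac{1+\mu^2+\sigma^2}{\sigma},\qquad\chi(a,b)=\frac{|a-b|}{\sqrt{(1+a^2)(1+b^2)}},\qquad p=\sup\{s\ge0:\mathbb E_{G_0}|\gamma|^s<\infty\}.$$
Here $\chi\le1$ is the chordal metric on the projective line. For a vector $y$, write $\chi(a,y)=\min_i\chi(a,y_i)$. If $p=\infty$ we take $m=1$, and set $r=1$ below. Otherwise we take $r=\lceil20(p+1)^2\rceil$ and $m=2r+1$.

Single out one block of a partition, with atom $\theta=h\gamma_0$. By right invariance, $(\theta,\gamma_0)$ has prior measure $(d\mu\,d\sigma/\sigma)\times G_0$. The other atoms are $\theta\gamma_0^{-1}\gamma_j$, with the $\gamma_j$ independent draws from $G_0$. Restricting $\theta$ to a compact set $K$ with nonempty interior makes this measure finite.

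This motivates an auxiliary probability law $\mathsf P$. Draw the following independently:

- $\theta$ from the normalized invariant measure on $K$;
- $\gamma_0,\gamma_1,\dots$ from $G_0$, and standard normal variables $Z_0,\dots,Z_{2r}$;
- labels $j_1,\dots,j_{2r}$ uniform on $\{0,\dots,2r+1\}$, and a label $j_0$ uniform on $\{1,\dots,2r+1\}$.

Put $\xi_i=\gamma_{j_i}Z_i$ and $Y_i=\theta\gamma_0^{-1}\xi_i$, and write $Y=(Y_1,\dots,Y_{2r})$. Thus $Y$ represents outliers, and $Y_0$ represents a further observation outside the distinguished block.

*Proof of Theorem 3.* By Lemma 1 it suffices to show that, for almost every $x$ and every compact $K$,
$$\inf_y\Pi(\text{some clean block has its atom in }K\mid x,y)=0.\tag{12}$$

*Case $p=\infty$.* Multiply the probability in (12) by $M(x,y)$, and integrate over all $x$ and over $y\ge L$. The result is at most $C\mathsf P(Y_1\ge L)$, which is $O(L^{-s})$ for every $s$. For bounded $x$ and $y\in[L,2L]$, the one-block partition gives $M(x,y)\ge cL^{-n}$. Hence the probability in (12) is integrable over bounded $x$ and $y\ge1$. Applying this to a countable exhausting family of sets $K$ proves (12).

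*Case $p<\infty$.* For $A\in\mathbb R^{n+1}$, let $F_K$ be the event that some block meeting $A$ has its atom in $K$ but does not contain all of $A$. Let $q$ be the density of $Y$ under $\mathsf P$, and let $q'$ be its subdensity on the event $\chi(Y_0,Y)\ge\delta$.

By Lemma 3 below, the set of $y$ with $0<q(y)<\infty$ and $q'(y)\le3\delta q(y)$ has positive measure. Choose such a $y$ for which $M(A,y)<\infty$ for almost every $A$.

Sum over the partitions, the distinguished block, and a coordinate of $A$ outside that block. Integrating out the other coordinates of $A$ gives
$$\int_{\{\min_i\chi(A_i,y)\ge\delta\}}M(A,y)\,\Pi(F_K\mid A,y)\,dA\le Cq'(y).$$
The partitions that keep $A$ inside the distinguished block give $M(A,y)\ge cq(y)$ on $[-R,R]^{n+1}$. The part of this cube omitted from the integral has measure at most $C\delta$. Thus
$$\int_{[-R,R]^{n+1}}\Pi(F_K\mid A,y)\,dA\le C\delta,$$
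where $C$ does not depend on $\delta$.

Let $K$ and $R$ grow, and choose $\delta$ so that these bounds are summable. We obtain one sequence $y^l$ such that, for almost every $A$ and every compact $K$,
$$\Pi(F_K\mid A,y^l)\to0.\tag{13}$$

By Fubini's theorem, for almost every $x$, (13) holds at $A=a(x,v)$ for almost every $(v,a)\in\mathbb R\times\Theta$. Here $a$ acts coordinatewise. Let $s_v\in\Theta$ consist of the mean and standard deviation of $(x,v)$; it escapes as $v\to\infty$.

Given $K$ and an integer $J$, we can therefore choose $v_1,\dots,v_J$ and $a$ with two properties. The sets $K_j=as_{v_j}^{-1}K$ are disjoint, and (13) holds at each $A^j=as_{v_j}^{-1}(x,v_j)$.

The samples $A^j$ have the same mean and variance, and hence the same normal likelihood. On the event that $A^j$ lies within one block, the unnormalized posterior measure of that block's atom is therefore the same for every $j$. Its total mass is at most $M(A^j,y^l)$ for each $j$. Since the $K_j$ are disjoint, (13) gives
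$$\sum_{j=1}^J\Pi(\text{some block meeting }A^j\text{ has its atom in }K_j\mid A^j,y^l)\le1+o(1).$$
For large $l$, some term is at most $2/J$. By equivariance, the $2r+1$ outliers $(v_j,\,s_{v_j}a^{-1}y^l)$ make the probability in (12) at most $2/J$. Since $J$ is arbitrary, (12) follows. ∎

**Lemma 3.** *Let $p<\infty$. For every $K$ as above and every $\delta>0$, there is a Borel set $D$ with $\mathsf P(Y\in D)>0$ and*
$$\mathsf P(\chi(Y_0,Y)\ge\delta\mid Y\in D)\le3\delta.$$

*Proof.* Diameters are measured in $\chi$. Constants may depend on $K$, $\delta$ and $G_0$, but not on the numbers $L,t$ chosen below unless indicated.

*Step 1: elementary bounds.* The number $|\gamma|$ is the squared Frobenius norm of the matrix $\sigma^{-1/2}\left(\begin{smallmatrix}\sigma&\mu\\0&1\end{smallmatrix}\right)$, which has determinant one. Also, $\chi(a,b)$ is the sine of the angle between $(a,1)$ and $(b,1)$. Hence $|\gamma\gamma'|\le|\gamma||\gamma'|$ and $|\gamma^{-1}|=|\gamma|$. If $a_\gamma$ is the least expanded direction of the matrix, then
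$$\chi(\gamma a,\gamma b)\le|\gamma|\chi(a,b),\qquad\chi(\gamma a,\gamma b)\le\frac{2}{|\gamma|\,\chi(a,a_\gamma)\chi(b,a_\gamma)}.\tag{14}$$
For independent standard normal $Z,Z'$, uniformly in $\gamma$ and $a$,
$$\Pr(\chi(\gamma Z,a)\le s)\le C|\gamma|s,\qquad\Pr\big(\chi(\gamma Z,a)\le s,\ \chi(\gamma Z,\gamma Z')\ge\delta\big)\le Cs.\tag{15}$$
The first bound holds because $\arctan Z$ has a bounded density. For the second, $f_\gamma(b)f_\gamma(b')\le C/(b-b')^2$, so the joint density of the two angles is at most $C/\chi(b,b')^2$.

*Step 2: choice of scales.* Let $\bar G(t)=G_0(|\gamma|\ge t)$ and $b=2p+1$. There are arbitrarily large $t$ such that
$$\bar G(t)\ge t^{-p-1/4},\qquad\bar G(\sqrt t)\le\bar G(t)^{1/4},\qquad\bar G(t/s)\le Cs^b\bar G(t)\quad(s\ge1).\tag{16}$$
We select them in the manner of Pólya peaks. Put $\psi(v)=-\log\bar G(e^v)$, which is lower semicontinuous, and fix $v_0>0$ with $\psi(v_0)>0$. By the definition of $p$, there are arbitrarily large $v^*$ with $\psi(v^*)\le(p+1/4)v^*$.

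Let $v$ minimize $\psi(v)/v^2$ on $[v_0,v^*]$. Then $v\to\infty$ with $v^*$, and $\psi(v)\le(p+1/4)v$. For $v_0\le v'\le v$,
$$\psi(v')\ge\psi(v)(v'/v)^2\ge\psi(v)-b(v-v').$$
So $t=e^v$ satisfies (16), with the range $v'<v_0$ absorbed in $C$.

There are also arbitrarily large $L$ with $G_0(L\le|\gamma|<2L)\ge L^{-p-1}$, since otherwise $\mathbb E|\gamma|^{p+1/2}<\infty$. We will fix such an $L$ and then let $t\to\infty$ along (16). Put $\epsilon=L^3/t$.

For a vector in $\mathbb R^{2r}$, let $s_1,s_2\in\Theta$ be the mean and standard deviation of its first and last $r$ coordinates. Define
$$U=\{|s_1^{-1}s_2|\ge\sqrt L\},\qquad D=U\cap\{\text{diameter}\le\epsilon\}.$$
The set $U$ is invariant under $\Theta$. For a standard normal vector $\mathbf Z$, $s_1$ and $s_2$ are independent and $\mathbb E|s_i|^{r-2}<\infty$. Hence
$$\Pr(\mathbf Z\in U)\le CL^{-(r-2)/2}.\tag{17}$$

*Step 3: a lower bound.* Suppose that $j_1,\dots,j_r$ equal 1 and $j_{r+1},\dots,j_{2r}$ equal 2. Suppose also that $|\gamma_1|\le C$, $L\le|\gamma_2|<2L$ and $|\gamma_0|\ge t$.

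With conditional probability at least $1/2$, the statistics $s_1,s_2$ of $(Z_1,\dots,Z_{2r})$ have $|s_i|\le C$ and, by (15), all of $\xi_1,\dots,\xi_{2r}$ are at distance at least $c/L$ from $a_{\gamma_0^{-1}}$. In that case $Y$ has $|s_1^{-1}s_2|\ge cL$, and by (14) its diameter is at most $CL^2/t$. For large $L$, therefore,
$$\mathsf P(Y\in D)\ge cL^{-p-1}\bar G(t).\tag{18}$$
It remains to bound the probability of $\mathcal E=\{Y\in D,\ \chi(Y_0,Y)\ge\delta\}$. We condition on the labels.

*Step 4: $j_0=j_i$ for some $i\ge1$.* Integrate over $(Z_0,Z_i)$ using the second bound in (15). The probability of $\mathcal E$ is at most $C\epsilon$ times the probability that the other $2r-1$ coordinates of $Y$ have diameter at most $\epsilon$.

We claim that the latter probability is at most $C\epsilon^{p'}$, where $p'=\max(p-1/2,0)$. This is trivial if $p'=0$. Otherwise $\mathbb E|\gamma|^{p'}<\infty$, and there are two cases.

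- Some label $j$ occurs at least $p'+1$ times. By (15), the probability is at most $\mathbb E\min(1,C|\gamma_0^{-1}\gamma_j|\epsilon)^{p'}\le C\epsilon^{p'}$.
- No label occurs that often, so at least $p'+2$ distinct nonzero labels occur. Take one point for each, and condition on $\theta$, $\gamma_0$ and one of these points. Each of the others independently contributes a factor at most $C\min(1,|\gamma_0|\epsilon)^{\min(1,p')}$. The product has expectation at most $C\epsilon^{p'}$.

So these label patterns contribute $O(\epsilon^{p+1/2})$. For fixed $L$ this is $o(\bar G(t))$, by (16).

*Step 5: $j_0$ is a new label.* Now $\xi_0$ is independent of $\theta$, $\gamma_0$ and $\xi=(\xi_1,\dots,\xi_{2r})$. Let $\omega(s)=\sup_a\mathsf P(\chi(\xi_0,a)\le s)$, which tends to zero with $s$. Choose $c_0>0$ with $\omega(c_0)\le\delta$.

Given the other variables, consider the set of values of $\xi_0$ for which $\chi(Y_0,Y)\ge\delta$. Either it has probability at most $\delta$, or it contains points $a,a'$ with $\chi(a,a')>c_0$. The cross-ratio
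$$\frac{\chi(\xi_i,\xi_{i'})\,\chi(a,a')}{\chi(\xi_i,a)\,\chi(\xi_{i'},a')}$$
is invariant under $\Theta$. Applying $\theta\gamma_0^{-1}$ shows that it is at most $\epsilon/\delta^2$ when $Y\in D$. In the second case, therefore, $\xi$ has diameter at most $C\epsilon$. So these label patterns contribute at most $\delta\,\mathsf P(Y\in D)+\mathsf P(\mathcal E')$, where
$$\mathcal E'=\{\xi\in U,\ \operatorname{diam}\xi\le C\epsilon\}.$$

Suppose that label $j$ occurs $l\ge2$ times in $\xi$, and let $\Delta$ be the diameter of the corresponding $Z_i$. By (15), $\Pr(\Delta\le s)\le Cs^{l-1}$. By (14), $\mathcal E'$ requires $|\gamma_j|\ge\Delta/(C\epsilon)$. Given the $Z_i$, (16) bounds the probability of this by $CL^{3b}\Delta^{-b}\bar G(t)$. There are three cases.

- Only one label occurs. The Cauchy–Schwarz inequality and (17) give the bound $CL^{3b-(r-2)/4}\bar G(t)$. Since $(r-2)/4>3b+p+1$, (18) lets us fix $L$ so that this is at most $\delta\,\mathsf P(Y\in D)$.
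- At least two labels occur, one of them more than $b+1$ times. The bound is $C_L\bar G(t)\,\omega(C\epsilon)=o(\bar G(t))$.
- Every label occurs at most $b+1$ times, so more than $2p+5$ labels occur. By (15) and (16),
$$\omega(C\epsilon)\le\bar G(\sqrt t)+C\epsilon\sqrt t\le C_L\bar G(t)^{1/(2p+4)}.$$
Every label but one contributes this factor, so the probability is $o(\bar G(t))$.

Together with (18), these bounds give $\mathsf P(\mathcal E)\le(2\delta+o(1))\,\mathsf P(Y\in D)$ as $t\to\infty$. ∎

## 6 Demonstration

For Newcomb's light speed data, [19] uses $n=66$, $d=1$, $\alpha=1$ and $\tau=1$. The value of $\nu$ is not reported. For every $\nu\in[2,65]$, Theorem 1 applies with $r=1$ and gives
$$\operatorname{esc}_1(x)\le\zeta_{66}(2)=\frac1{67}\sum_{j=1}^{67}\frac1j<0.072,\qquad\operatorname{esc}_2(x)=1.$$
For $1\le\nu<2$, exactly three added points are needed.

When $r=1$, a single added point already undoes the robust analysis. As it diverges, the 66 measurements, including their two known outliers, form one block with weight Beta$(66,2)$. The rest of $g$ leaves every bounded set. Whenever this weight exceeds $1/2$, (4) keeps $T(g)$ from escaping, and so $T(g)$ approaches the atom of the block.

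Since $\kappa\to0$, the location of that atom is centred at the ordinary sample mean, 26.21. Without the added point, [19] reports the robust value 27.73.

## 7 Discussion

The functional $T$ can discard an outlier only if the nonparametric posterior has separated it from the clean data. That separation costs one draw from the base measure, and a hierarchical prior lets other outliers set the cost. Theorem 2 gives a simple repair: fix $\alpha,\eta,S$, and either fix $\kappa$ or give it an inverse gamma law. Theorem 3 shows that on the line this repair is lost once location and scale are given their usual invariant prior.

Like all breakdown results, these concern worst cases. The outliers we use are very remote, and we have not quantified the damage at moderate distances. For $0<\beta<\infty$ we have shown that the breakdown point is positive, but have not found its value. Theorem 3 is proved only for $d=1$ and normal kernels. It does not cover heavy-tailed kernels or a preliminary robust standardization of the data.

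## References

1. Arbel, J., Corradin, R. and Nipoti, B. Dirichlet process mixtures under affine transformations of the data. arXiv:1809.02463.
2. Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* 5, 445–463.
3. Desgagné, A. (2015). Robustness to outliers in location–scale parameter model using log-regularly varying distributions. *Ann. Statist.* 43, 1568–1595.
4. Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184.
5. Escobar, M. D. and West, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* 90, 577–588.
6. Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location–scale mixtures. *Ann. Statist.* 32, 1313–1340.
7. Hooker, G. and Vidyashankar, A. N. (2014). Bayesian model robustness via disparities. *TEST* 23, 556–584.
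8. Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 3–86.
9. Lindley, D. V. (1957). A statistical paradox. *Biometrika* 44, 187–192.
10. Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.
11. Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12, 351–357.
12. Marusic, J., Avella Medina, M. and Rush, C. (2025). A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.
13. O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. *J. R. Stat. Soc. B* 41, 358–367.
14. Richardson, S. and Green, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of components (with discussion). *J. R. Stat. Soc. B* 59, 731–792.
15. Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4, 639–650.
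16. Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. *J. Amer. Statist. Assoc.* 82, 802–807.
17. Tamura, R. N. and Boos, D. D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *J. Amer. Statist. Assoc.* 81, 223–229.
18. Wu, Y. and Hooker, G. (2013). Hellinger distance and Bayesian non-parametrics: hierarchical models for robust and efficient Bayesian inference. arXiv:1309.6906.
19. Wu, Y. and Hooker, G. (2018). Asymptotic properties for methods combining minimum Hellinger distance estimates and Bayesian nonparametric density estimates. arXiv:1810.08219.
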